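\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\title{Probability Navigation Functions that Bound the Collision Risk\\ of the Whole Trajectory in Static Random Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A navigation function (NF) leads a robot to its target by gradient descent from almost every initial position. Hacohen, Shoval and Shvalb adapted it to well separated discs with independent Gaussian locations, limiting the collision probability at each single position. Here the obstacle region is an arbitrary static random closed set in $\R^n$, so all shapes, distributions, overlaps and correlations are allowed.

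We give an explicit analytic NF, built from a precomputed grid tree. It provides the pointwise guarantee for all $n\ge2$. For $n\ge3$ it also bounds the probability of a collision anywhere along the trajectory: if each point of a compact set has some path to the target with collision probability below $\Delta$, then a single NF meets this bound from all these points. If $n\ge3$ and the pointwise collision probability is continuous, another tree gives trajectories whose risk is within a factor $4$ of the least possible, up to an arbitrarily small additive term. The factor $4$ is optimal, even for overlapping balls with independent isotropic Gaussian centres. In the plane, for initial positions in $N$ rectangles, each of which has low risk together with a path to the target, the worst-case loss over all static random environments is a factor of order $\log N$.
\end{abstract}

\section{Introduction}
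A robot that plans from sensor data knows its surroundings only through a probability distribution. One line of work bounds the probability that a planned path collides. Janson, Schmerling and Pavone \cite{janson} estimate it by sampling. Axelrod, Kaelbling and Lozano-P\'erez \cite{axelrod} certify it with confidence regions, called \emph{shadows}, that are fitted to the path, and they also treat policies that keep account of the risk already spent. Dawson et al.\ \cite{dawson} use such certificates in trajectory optimization. These methods plan for a given initial position.

A different approach seeks one feedback law for all initial positions. Koditschek and Rimon \cite{kr} introduced the \emph{navigation function} (NF), showed that smooth NFs exist on compact connected manifolds with boundary, and gave an analytic formula for sphere worlds. Later constructions cover star worlds \cite{rk}, sufficiently curved convex obstacles \cite{paternain}, and workspaces with a known navigation transformation \cite{loizou,loizourimon}. Smooth vector fields that follow a tree of cells are constructed in \cite{lindemann}. In these works the obstacles are deterministic.

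Hacohen, Shoval and Shvalb \cite{hss} brought uncertainty into the NF. Their \emph{probability navigation function} keeps the robot outside a level set of the collision density of each obstacle. They assume that all bodies are discs, that the locations are independent and Gaussian with covariances taken to be isotropic, and that the inflated obstacles are disjoint. They leave other shapes, other distributions and overlapping obstacles for future work. Moreover, their constraint concerns one position at a time, and such a constraint does not bound the risk of a trajectory (see \S\ref{sec:risk}). One could instead run a deterministic NF outside a fixed family of shadows, but then the entire domain must be collision free with high probability. This can fail even when every point has a safe path.

This paper removes the assumptions of \cite{hss} on shapes, distributions and separation, and determines how well an NF can control the risk of the whole trajectory. We are not aware of an earlier result that compares this risk with that of the safest path. We borrow three ideas: the heights in Section~\ref{sec:pnf} form a discrete Morse function in the sense of Forman \cite{forman}, the constant $4$ comes from online bidding \cite{chrobak}, and the planar case uses the path aggregation of Chen, Hathcock, Hershkowitz and Ravi \cite{chen}.

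\subsection{Problem formulation}
Let $n\ge2$, let $q_d\in\R^n$ be the target, and let $K\subset\R^n$ be the set of commanded positions at which the robot is in collision. We assume only that $K$ is a \emph{random closed set}: it is closed, and $\{K\cap A\neq\emptyset\}$ is an event for every compact $A$. For example, a compact robot $\mathcal A$ with position error $\xi_r$, among finitely many closed obstacles $\mathcal B_i$ displaced by $\xi_i$, gives
\begin{equation}\label{eq:K}
K=\bigcup_i\,(\mathcal B_i-\mathcal A+\xi_i-\xi_r).
\end{equation}
The exterior of the workspace may be one of the $\mathcal B_i$. The environment is static: $K$ is drawn once and is not observed during the motion.

A \emph{path} is a continuous map $\pi:[0,1]\to\R^n$ with $\pi(1)=q_d$. We also write $\pi$ for its image. For compact $A$ define
\[
r(A)=\Pr(K\cap A\ne\emptyset),\qquad p(q)=r(\{q\}),\qquad r^*(q)=\inf\{r(\pi):\pi(0)=q\}.
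\]
We call $r(A)$ the \emph{risk} of $A$. Thus $p$ is the pointwise collision probability, and $r^*(q)$ is the least risk at which the target can be reached from $q$.

\medskip\noindent{\bf Definition} (following \cite{kr}).
Let $F\subset\R^n$ be a compact connected $n$-dimensional analytic manifold with boundary, with $q_d$ in its interior. A map $\varphi:F\to[0,1]$ is an \emph{NF} if it is
\begin{enumerate}
\item analytic;
\item polar: $q_d$ is its only local minimum;
\item Morse: its critical points are non-degenerate, and none lies on $\partial F$;
\item admissible: $\varphi^{-1}(1)=\partial F$.
\end{enumerate}
Every solution of $\dot q=-\nabla\varphi(q)$ stays in $F$ and converges to a critical point, which is $q_d$ for almost every initial position \cite{kr}. Let $\gamma_q$ be the trajectory from $q$, including its limit.

\medskip\noindent{\bf Definition.}
An NF is a \emph{probabilistic navigation function} (PNF) \emph{of level $\Delta$} if $r(\gamma_q)<\Delta$ for every $q\in F$.

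\medskip
This is stronger than the pointwise requirement that $p<\Delta$ on $F$. The problem is as follows.
\begin{quote}\textbf{\textit{From which initial positions can a single NF keep the collision probability of the whole trajectory below $\Delta$, and how close can its trajectories come to the safest paths?}}\end{quote}

In the next four theorems, $S$ is a nonempty compact set. Every NF whose existence is asserted is the function (\ref{eq:phi}) for a suitable tree. The first theorem is the pointwise guarantee, with no assumption on $K$.

\begin{theorem}\label{th:point}
Let $n\ge2$ and $p(q_d)<\Delta$, and let $U$ be the component of the open set $\{p<\Delta\}$ that contains $q_d$. If $S\subset U$, there is an NF on a domain $F$ with $S\subset F\subset U$.
\end{theorem}

\begin{theorem}\label{th:exact}
Let $n\ge3$. If $r^*<\Delta$ on $S$, there is a PNF of level $\Delta$ whose domain contains $S$. Conversely, $r^*<\Delta$ almost everywhere on the domain of any PNF of level $\Delta$.
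\end{theorem}

\begin{theorem}\label{th:four}
Let $n\ge3$.
\begin{itemize}
\item[(a)] If $p$ is continuous, then for every $S$ and $\varepsilon>0$ there is an NF on a domain $F\supset S$ such that
\[
r(\gamma_q)<\max\{4r^*(q),\varepsilon\}\qquad\text{for all }q\in F.
\]
\item[(b)] Let $0<c<4$. There are a finite union $K$ of balls with independent isotropic Gaussian centres, a point $q_0$ and an $\varepsilon>0$, such that no NF with $q_0\in F$ satisfies $r(\gamma_q)\le c\,r^*(q)+\varepsilon$ for all $q\in F$.
\end{itemize}
\end{theorem}

Since $r^*\ge p(q_d)$, part (a) gives $r(\gamma_q)<4r^*(q)$ whenever $p$ is continuous and $p(q_d)>0$. Both conditions hold in the Gaussian model of \cite{hss}.

In the plane, trajectories cannot cross, and this has a price. Consider closed axis-parallel rectangles $Q_j$ with nonempty, pairwise disjoint interiors. Call the family \emph{$t$-feasible} if for each $j$ there is a path $\pi_j$ starting in $Q_j$ with $r(Q_j\cup\pi_j)<t$.

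\begin{theorem}\label{th:plane}
Let $n=2$ and $N\ge1$, and put $\alpha_N=2+2\log_{4/3}N$.
\begin{itemize}
\item[(a)] Every $(\Delta/\alpha_N)$-feasible family of at most $N$ rectangles lies in the domain of a PNF of level $\Delta$.
\item[(b)] Let $0<c<1+\lfloor\log_2N\rfloor$. There are a finite union $K$ of discs with jointly Gaussian, possibly correlated centres, a level $\Delta$, and a $(\Delta/c)$-feasible family of at most $N$ squares that lies in the domain of no PNF of level $\Delta$.
\end{itemize}
\end{theorem}

In particular, Theorem~\ref{th:exact} fails for $n=2$. One auxiliary controller coordinate removes the obstruction: Theorems~\ref{th:exact} and~\ref{th:four}(a) apply to $K\times\R\subset\R^3$, where the risk of a set equals the risk of its planar projection.

Unlike the formula of \cite{hss}, ours needs a tree computed in advance, and the construction determines the domain $F$. For Theorem~\ref{th:point} any spanning tree of a suitable grid region will do. For the other theorems the tree is assembled from finitely many low-risk paths. We make no claim about the cost of finding these paths.

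\section{The probability for collision along a path}
Throughout, $|\cdot|$ is the Euclidean norm and $A^\delta$ is the closed $\delta$-neighbourhood of $A$.

\subsection{Properties of the risk}\label{sec:risk}
The risk is monotone and subadditive. A closed set that misses a compact set lies at positive distance from it, so
\begin{equation}\label{eq:usc}
r(A^\delta)\downarrow r(A)\qquad\text{as }\delta\downarrow0.
\end{equation}
In particular $\{p<\Delta\}$ is open.

A bound on $p$ does not control $r$. Place $m$ independent Gaussian discs far apart beside a long segment, so that each meets it with probability $\Delta/2$. Then $p<\Delta$ on the segment, but the risk of the segment is $1-(1-\Delta/2)^m$, which tends to $1$.

If $A$ and $B$ share a point $q$, then $K$ can meet $B$ and miss $A$ only when $q\notin K$. Hence
\begin{equation}\label{eq:sub}
r(A\cup B)\le r(A)+r(B)-p(q).
\end{equation}
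Prefixing a segment to a path therefore gives $|r^*(q)-r^*(q')|\le r([q,q'])-\min\{p(q),p(q')\}$. By (\ref{eq:usc}), \emph{$r^*$ is continuous whenever $p$ is}.

In the model (\ref{eq:K}), $p$ is continuous as soon as each $\xi_i-\xi_r$ has a density. Indeed, $|p(q)-p(q')|$ is at most the sum over $i$ of the probabilities that $\xi_i-\xi_r$ lies in exactly one of $q+\mathcal A-\mathcal B_i$ and $q'+\mathcal A-\mathcal B_i$. These tend to zero as $q'\to q$, because translation is continuous in $L^1_{\rm loc}$.

\subsection{Paths with safe tails}
Every tail of a trajectory is itself a trajectory, so we need paths all of whose tails are safe. Let $b:\R^n\to(0,\infty)$ be continuous. A path $\pi$ is \emph{$b$-safe} if $r(\pi[s,1])<b(\pi(s))$ for all $s$. It has \emph{margin} $\mu>0$ if
\begin{equation}\label{eq:margin}
r(\pi[s,1]^\mu)<b(y)\qquad\text{whenever } s\in[0,1]\text{ and }|y-\pi(s)|\le\mu .
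\end{equation}

\begin{pro}\label{pr:margin}
If a $b$-safe path starts at every point of $S$, then for some $\mu>0$ a path with margin $\mu$ starts at every point of $S$.
\end{pro}
\begin{proof}
Let $\pi$ be $b$-safe. By (\ref{eq:usc}), for each $s$ the inequality (\ref{eq:margin}) holds with some $\mu_s>0$. For $s'$ near $s$ we have $\pi[s',1]\subset\pi[s,1]^{\mu_s/2}$ and $|\pi(s')-\pi(s)|\le\mu_s/2$, so it holds at $s'$ with $\mu_s/2$. By compactness, $\pi$ has a margin $\mu_\pi$. Prefixing a segment of length at most $\mu_\pi/2$ gives a path with margin $\mu_\pi/2$. Finitely many of the open balls with centre $\pi(0)$ and radius $\mu_\pi/2$ cover $S$, which proves the claim.
\end{proof}

The next proof is the doubling strategy of online bidding \cite{chrobak}, run backwards.

\begin{pro}\label{pr:double}
Let $p$ be continuous, $\varepsilon>0$ and $b=\max\{4r^*,\varepsilon\}$. Then a $b$-safe path starts at every point.
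\end{pro}
\begin{proof}
Put $t_j=2^{j-1}\varepsilon$ for $j\ge0$. We build the path in stages of decreasing index, beginning with any $j$ for which $t_j\ge1$. Stage $j$ starts at a point with $r^*\le t_j$ and follows a path of risk less than $t_j+2^{-j-1}t_0$. If $j\ge1$ and this path meets the closed set $\{r^*\le t_{j-1}\}$, stage $j-1$ starts at the first such point. Otherwise the path is followed to its end and the construction stops.

A tail that starts in stage $j$ has risk less than $\sum_{i\le j}t_i+t_0=2t_j$. For $j=0$ this is $\varepsilon$. For $j\ge1$ it is $4t_{j-1}$, and $r^*>t_{j-1}$ throughout stage $j$, if each switching point is counted in the later stage.
\end{proof}

\section{The Probability Navigation Function of a tree}\label{sec:pnf}
Consider the cubical grid with vertices $q_d+h\Z^n$. A \emph{cell} is a closed face, of any dimension, of one of its cubes. A \emph{grid tree} $T$ is a finite tree made of grid edges, rooted at $q_d$, with at least one edge. Let $T[v]$ be the path in $T$ from a vertex $v$ to the root, and let $L$ be the largest number of edges in such a root path. Let $X\supset T$ be the union of the cells whose vertices all belong to $T$.

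We first work in the coordinates $x=2(q-q_d)/h$. The grid vertices are then the points of $2\Z^n$. Each $z\in\Z^n$ is the centre of one cell, whose dimension $\dim z$ is the number of odd coordinates of $z$. We shall use the following elementary fact.
\begin{equation}\label{eq:cell}
\text{If $z\in\Z^n$ and $\|x-z\|_\infty<1$, every cell containing $x$ contains the cell centred at $z$.}
\end{equation}
Put $\eta=1/(8L)$, let $\ell(z)\le 2L$ be the distance from $z$ to the root along $T$, and define heights on $\Z^n$ by
\[
H(z)=\begin{cases}\eta\,\ell(z),&z\in T,\\ \dim z,&z\in X\setminus T,\\ \dim z+n+1,&z\notin X.\end{cases}
\]
This is a discrete Morse function \cite{forman} that pairs each non-root vertex of $T$ with the edge to its parent. Mrozek and Wanner \cite{mrozek} realize such pairings on simplicial complexes by semiflows. We need the Euclidean gradient of an analytic Morse function, and obtain it by interpolation followed by a Gaussian convolution.

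Let $\Lambda(t)=\max\{1-|t|,0\}$, let $Z$ be a standard Gaussian vector, and set
\[
f(x)=\sum_{z\in\Z^n}H(z)\prod_{i}\Lambda(x_i-z_i),\qquad f_k(x)=\E f(x+Z/k).
\]
The function $f_k$ is analytic because $f$ is bounded. It is given by the same sum as $f$, with $\Lambda(t)$ replaced by
\[
\frac{\Psi(kt+k)-2\Psi(kt)+\Psi(kt-k)}{k},\qquad \Psi(y)=y\Phi(y)+\Phi'(y),
\]
where $\Phi$ is the standard normal distribution function. The tuning parameter may be any
\begin{equation}\label{eq:k}
k\ge\bigl(128\,n^2(n+3)L\bigr)^2 .
\end{equation}
We shall see that $f_k$ has a unique global minimizer $x^*$. Our function is
\begin{equation}\label{eq:phi}
\varphi(q)=\frac{f_k\bigl(x^*+2(q-q_d)/h\bigr)-f_k(x^*)}{n+\frac12-f_k(x^*)},\qquad F=\{q:\varphi(q)\le1\}.
\end{equation}

\section{Is $\varphi$ a PNF?}
We show that the critical points of $f_k$ lie near $\Z^n$ (Proposition~\ref{pr:near}) and are non-degenerate (Proposition~\ref{pr:morse}). It follows that $\varphi$ is an NF for every grid tree (Proposition~\ref{pr:nf}). Proposition~\ref{pr:follow} shows that each trajectory stays near one root path. It then remains to choose the tree.

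Write $M=n+3$, $\theta=k^{-1/2}$ and $\zeta=4Mn\theta$, so that (\ref{eq:k}) reads $\zeta\le\eta/(4n)$. An \emph{increment} is a number $H(z+se_i)-H(z)$ with $z\in\Z^n$, $z_i$ even and $s=\pm1$. The cell centred at $z$ is a face of the cell centred at $z+se_i$, and $0\le H\le1/4$ on $T$. Hence:
\begin{itemize}
\item If $z+se_i\notin T$, the increment lies in $[3/4,M]$.
\item If $z+se_i\in T$, then $z$ is a vertex of $T$. The increment is $-\eta$ if $z+2se_i$ is the parent of $z$, and $\eta$ otherwise.
\end{itemize}
Suppose $x_i\notin\Z$. Let $m$ be the even integer with $|x_i-m|<1$, and let $s$ be the sign of $x_i-m$. Then
\begin{equation}\label{eq:slope}
s\,\partial_if(x)=\sum_{z:\,z_i=m}w_z\bigl(H(z+se_i)-H(z)\bigr),\qquad w_z=\prod_{j\ne i}\Lambda(x_j-z_j),
\end{equation}
which is a convex combination of increments. At most one grid vertex $v$ satisfies $\|x-v\|_\infty<1$, and only this vertex can contribute a negative term. Therefore
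\begin{equation}\label{eq:parent}
s\,\partial_if(x)<\eta\quad\Longrightarrow\quad v\text{ exists, belongs to $T$, and has parent }v+2se_i .
\end{equation}
The estimates that compare $f_k$ with $f$ are collected in Lemma~\ref{le:smooth} in the Appendix.

\begin{pro}\label{pr:near}
Every critical point $x$ of $f_k$ satisfies $\|x-z\|_\infty\le\theta$ for some $z\in\Z^n$.
\end{pro}
\begin{proof}
Let $I=\{i:\dist(x_i,\Z)>\theta\}$. For $i\in I$, Lemma~\ref{le:smooth}(b) gives $|\partial_if(x)|\le\zeta/2<\eta$. By (\ref{eq:parent}), the edge from $v$ to its parent is parallel to $e_i$. So $I$ has at most one element. Suppose $I=\{i\}$. By (\ref{eq:slope}), rounding the other coordinates to integers changes $\partial_if$ by at most $2Mn\theta=\zeta/2$, and turns it into plus or minus a single increment. This increment has absolute value at most $\zeta<\eta$, which is impossible.
\end{proof}

\begin{pro}\label{pr:morse}
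Let $x$ and $z$ be as in Proposition~\ref{pr:near}. Then $x$ is non-degenerate. If it is a local minimum, then $H(z\pm e_i)>H(z)$ for all $i$, and $x$ is the only critical point with $\|x-z\|_\infty\le\theta$.
\end{pro}
\begin{proof}
Put $a_i^\pm=\pm\bigl(H(z\pm e_i)-H(z)\bigr)$, $g_i=a_i^+-a_i^-$ and $y=k(x-z)$. We have $|a_i^\pm|\ge\eta$, while Lemma~\ref{le:smooth}(c) gives
\[
|a_i^-+g_i\Phi(y_i)|=|a_i^+-g_i(1-\Phi(y_i))|\le\zeta\le\eta/2 .
\]
So $a_i^+$ and $a_i^-$ have opposite signs, and $|g_i|\min\{\Phi(y_i),1-\Phi(y_i)\}\ge\eta/2$. For $t\ge0$,
\[
1-\Phi(t)=\int_0^\infty\Phi'(t+u)\,du\le\sqrt{\pi/2}\;\Phi'(t).
\]
Consequently $|g_i|\Phi'(y_i)\ge\eta/3$ for all $i$.

These $n$ inequalities, together with $\|x-z\|_\infty\le\theta$, define a box that contains all critical points associated with $z$. By Lemma~\ref{le:smooth}(c), on this box $k^{-1}\nabla^2f_k$ differs from $\operatorname{diag}(g_i\Phi'(y_i))$ by a matrix of norm at most $n\zeta\le\eta/4$. So the Hessian is non-degenerate on the box, and it is positive definite exactly when all $g_i>0$. In that case $a_i^-<0<a_i^+$ for all $i$, and $f_k$ is strictly convex on the box.
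\end{proof}

\begin{pro}\label{pr:nf}
The function $\varphi$ is an NF on $F$, and $X\subset F$.
\end{pro}
\begin{proof}
Let $\Omega=\{f_k\le n+\frac12\}$. By Lemma~\ref{le:smooth}(a),
\begin{equation}\label{eq:value}
|f_k(x)-f(x')|\le\zeta/2<1/4\qquad\text{if }\|x-x'\|_\infty\le\theta .
\end{equation}
In particular $0\in\Omega$. If $x\in\Omega$ then $f(x)<n+1$, so $\|x-z\|_\infty<1$ for some $z\in X\cap\Z^n$. Hence $\Omega$ is compact and, by (\ref{eq:cell}),
\begin{equation}\label{eq:vertex}
\text{every cell that meets $\Omega$ has a vertex in $T$.}
\end{equation}
By Proposition~\ref{pr:near} and (\ref{eq:value}), all critical values are within $1/4$ of $[0,\frac14]\cup\Z$. So $n+\frac12$ is a regular value, and $\Omega$ is an analytic manifold with boundary $\{f_k=n+\frac12\}$. No boundary point is a local minimum.

A point of $\Z^n$ with an odd coordinate has a neighbour of smaller height. So does every non-root vertex of $T$. The grid vertices outside $T$ have height $n+1$, so critical points near them lie outside $\Omega$. By Proposition~\ref{pr:morse}, $f_k$ has at most one local minimum in $\Omega$, and it lies near $z=0$. Every component of $\Omega$ contains a local minimum. Thus $\Omega$ is connected, the minimizer $x^*$ exists and is unique, and $\|x^*\|_\infty\le\theta$. This proves the four properties of an NF.

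Finally, $f\le n$ on $X$ by (\ref{eq:cell}). So $x^*+X\subset\Omega$ by (\ref{eq:value}), which means $X\subset F$ in the original coordinates.
\end{proof}

\begin{pro}\label{pr:follow}
For every $q\in F$ there is a vertex $v$ of $T$ with $|q-v|\le2nh$ and $\gamma_q\subset T[v]^{2nh}$.
\end{pro}
\begin{proof}
Up to a change of time scale, $x=x^*+2(q-q_d)/h$ solves $\dot x=-\nabla f_k(x)$. For a cell $C$ let $B_C=C+[-\frac12,\frac12]^n$. We claim that the trajectory can exit $B_C$ only at a point $x$ with $\|x-v\|_\infty\le\frac12$, where $v\in C$ is a vertex of $T$ whose parent is not in $C$.

At an exit point $x$, some facet of $B_C$ through $x$, with outer normal $se_i$, satisfies $s\,\partial_if_k(x)\le0$. On this facet $x_i=m+s/2$, where the even integer $m$ is the extreme value of the $i$-th coordinate on $C$ in the direction $s$. Lemma~\ref{le:smooth}(b) gives $s\,\partial_if(x)\le4Mn/k<\eta$. So (\ref{eq:parent}) provides a vertex $v$ with $v_i=m$, whose parent $v+2se_i$ is not in $C$.

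Every other increment of positive weight in (\ref{eq:slope}) is at least $3/4$. If $w_v\le\frac12$, we would get $s\,\partial_if(x)\ge\frac38-\frac\eta2>\eta$. Hence $w_v>\frac12$, which implies $\|x-v\|_\infty\le\frac12$. The sup-distance from $v$ to $C$ is then at most $1$. It is also an even integer, so $v\in C$. This proves the claim.

Now let $C$ be a cell containing $x(0)$. If the trajectory never exits $B_C$, let $v$ be a vertex given by (\ref{eq:vertex}). Otherwise let $v$ be the vertex at the first exit. At that moment the trajectory lies in $B_e$, where $e$ is the edge from $v$ to its parent. By the claim, it can exit $B_e$ only near that parent, at a point in the box of the next edge of $T[v]$. By induction, it remains in $B_C\cup\bigl(T[v]+[-\frac12,\frac12]^n\bigr)$ for all time.

All points of $B_C$ are within sup-distance $\frac52$ of $v$, and $\|x^*\|_\infty\le\frac12$. In the original coordinates the required distances are therefore at most $\frac32\sqrt n\,h\le2nh$.
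\end{proof}

\subsection{Choosing the tree}
We use two simple operations. First, for a compact connected set $E$, the vertices and edges of the grid cubes that meet $E$ form a connected graph $G(E)\subset E^{nh}$. Second, we \emph{pad} a grid tree $T_0$ by $t$ as follows. Add every grid vertex within $\ell^1$-distance $t$ of the vertex set of $T_0$, and give each new vertex a parent among its neighbours that is closer to that set. Each new root path is a path of length at most $t$ followed by a root path of $T_0$.

\begin{proof}[Proof of Theorem~\ref{th:point}]
Cover $S$ by finitely many closed balls in $U$ and join them to $q_d$ by paths in $U$. Let $E$ be the union, and let $T$ be any spanning tree of $G(E)$. By Propositions~\ref{pr:nf} and~\ref{pr:follow}, $S\subset X\subset F\subset E^{3nh}$. The last set lies in $U$ for small $h$.
\end{proof}

\begin{pro}\label{pr:budget}
Let $n\ge3$ and let $b:\R^n\to(0,\infty)$ be continuous. If a $b$-safe path starts at every point of $S$, there is a grid tree for which $S\subset F$ and $r(\gamma_q)<b(q)$ for all $q\in F$.
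\end{pro}
\begin{proof}
Take $\mu$ from Proposition~\ref{pr:margin} and put $\delta=\mu/(3n)$. Choose finitely many paths $\pi_l$ with margin $\mu$ such that every point of $S$ is within $\delta$ of some $\pi_l(0)$. Approximate each $\pi_l$ uniformly, within $\delta/4$, by a polygonal path whose segments have length at most $\delta/4$. Since $n\ge3$, we can choose the corners distinct and with any four affinely independent, counting the common endpoint $q_d$ once. Then segments without a common endpoint are disjoint.

Choose $h$ so that $nh\le\delta/4$, and so that $2nh$ is smaller than all distances between distinct corners and between disjoint segments. Round each corner to a nearest grid vertex. For each segment $e$, choose a simple path $P_e$ in $G(e)$ between its rounded endpoints, oriented like $e$. Then $P_e$ and $P_{e'}$ can meet only if $e$ and $e'$ share an endpoint.

List the segments polygon by polygon, each polygon from the target backwards. Assign each vertex $u\ne q_d$ of $\bigcup P_e$ to the first $e$ with $u\in P_e$, and let its parent be its successor on $P_e$. The successor exists, because the last vertex of $P_e$ is $q_d$ or lies on an earlier path of the list. As we follow parents, the assigned segment can only move earlier in the list, and while it stays equal to $e$ we advance along $P_e$. So we reach $q_d$, and the parents define a grid tree $T_0$.

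When the assigned segment changes from $e$ to $e'$, the two share an endpoint and $e'$ is earlier. So either $e'$ is the next segment of the same polygon towards the target, or both end at $q_d$. From then on, in the second case, all assigned segments end at $q_d$ and hence lie within $\delta/4$ of it. Thus for every vertex $u$ of $T_0$ there are $l$ and $s$ with
\[
|u-\pi_l(s)|\le\delta,\qquad T_0[u]\subset\pi_l[s,1]^\delta .
\]
Here $s$ is the parameter at which the segment assigned to $u$ begins, and $s=1$ for $u=q_d$.

Every vertex of a grid cube that meets $S$ is within $2\delta$ of a vertex of $T_0$. Let $T$ be $T_0$ padded by $2n\delta$. Then $S\subset X\subset F$. Since $\delta+2n\delta+2nh\le\mu$, Proposition~\ref{pr:follow} shows that for each $q\in F$ there are $l$ and $s$ with $|q-\pi_l(s)|\le\mu$ and $\gamma_q\subset\pi_l[s,1]^\mu$. Now (\ref{eq:margin}) gives $r(\gamma_q)<b(q)$.
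\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:exact} and~\ref{th:four}(a)]
A path of risk less than $\Delta$ is $b$-safe for $b\equiv\Delta$, so Proposition~\ref{pr:budget} gives the PNF in Theorem~\ref{th:exact}. The converse holds because $\gamma_q$ is the image of a path for almost every $q\in F$. Theorem~\ref{th:four}(a) follows from Propositions~\ref{pr:double} and~\ref{pr:budget}.
\end{proof}

For the plane we use the following result \cite[Theorem 1.1]{chen}. \emph{Suppose a directed multigraph with coloured arcs has a root and $N$ other vertices, the terminals, each with a monochromatic directed path to the root. Then it contains a tree directed towards the root and containing all terminals, in which every path from a terminal to the root changes colour at most $2\log_{4/3}N$ times.}

\begin{proof}[Proof of Theorem~\ref{th:plane}(a)]
Let $E_j=Q_j\cup\pi_j$. For small $h$, the sets $A_j$ of grid vertices in the interiors of the $Q_j$ are disjoint, are connected in the grid, and have more than one element. Choose a terminal in each $A_j\setminus\{q_d\}$. Join it to $q_d$ by a simple directed path of colour $j$ in $G(E_j)$, using parallel arcs where paths overlap. Apply the quoted result and keep only the root paths of the terminals. Each of them uses at most $\alpha_N-1$ colours.

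Attach the remaining vertices of each $A_j$ to this tree by edges inside $Q_j$, and then pad by $4h$. Now $Q_j\subset X\subset F$. By Proposition~\ref{pr:follow}, each $\gamma_q$ is covered by at most $\alpha_N$ of the sets $E_j^{10h}$. For small $h$ each of these has risk less than $\Delta/\alpha_N$, by (\ref{eq:usc}). Subadditivity completes the proof.
\end{proof}

\section{Some Examples}
This section proves the two lower bounds. In both examples the robot is a point with exactly known position, and $q_d=0$. We use a small parameter $w>0$. The constants in $O(w^2)$ depend only on the integer $m$ or $d$ fixed at the start of each example.

Both examples confine the robot to a thin tube around a finite polygonal graph $\Gamma$. Given $\rho>0$, let $W=\{x:\dist(x,\Gamma)=2\rho\}$, and choose a finite subset of $W$ that comes within $\rho/10$ of all its points. At each chosen point place a \emph{wall ball} of radius $\rho$, with its own independent isotropic Gaussian displacement. Let $\mathcal G$ be the event that all these displacements are shorter than $\rho/10$, and take the variance so small that $\Pr(\mathcal G)\ge1-w^2$.

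On $\mathcal G$, the wall balls cover $W^{\rho/2}$, have centres at least $1.9\rho$ from $\Gamma$, and miss $\Gamma^{\rho/2}$. In particular, a path that starts in $\Gamma^{\rho/2}$ and has risk less than $1-w^2$ stays in $\Gamma^{2\rho}$.

\subsection{The factor 4 cannot be reduced}
\begin{proof}[Proof of Theorem~\ref{th:four}(b)]
Fix $c'\in(c,4)$ and take $m$ from Lemma~\ref{le:bid} in the Appendix.

\emph{The obstacles.} Choose distinct unit vectors $u_1,\dots,u_m$ orthogonal to $e_1$, and put $J_i=[0,u_i]$. Let $O_i$ be the unit ball with centre $(2+\sigma\xi_i)u_i+\sigma Z_i$, where $\Phi(-\xi_i)=iw$ and the $Z_i$ are independent standard Gaussian vectors. The ball $O_i$ can meet $J_i$ only if $\xi_i+\langle Z_i,u_i\rangle\le0$, which has probability $iw$. As $\sigma\to0$, the probability that $u_i$ is interior to $O_i$ tends to $iw$. The probability that $O_i$ meets $J_l$ with $l\ne i$ tends to $0$. So we can fix $\sigma$, and then $\lambda>0$, such that for all $i$
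\begin{equation}\label{eq:doors}
\Pr\bigl(\{u_i\}^\lambda\subset O_i\bigr)\ge iw-w^2,\qquad
\Pr\bigl(\text{some $O_l$ meets }J_i^\lambda\bigr)\le iw+w^2 .
\end{equation}

Put $\tau=\lambda/(6m)$ and $P_t=t\tau e_1$. For each $j=1,\dots,m$, the graph $\Gamma$ contains a \emph{neck} $[P_{3j-1},P_{3j}]$. For each $i$ with $j\le i\le m$, it also contains a \emph{lane of colour $i$}: the two segments joining $P_{3j-2}+u_i$ to $P_{3j-1}$ and to $P_{3j-3}$. Let $q_0=P_{3m}$. From neck $j$ the target can be reached along necks and lanes of colour $j$, and this route lies in $J_j^{\lambda/2}$.

On each neck mark $N_0$ distinct interior points, where $(1-w^2)^{N_0}<\frac12$. Add wall balls, with $\rho\le\lambda/4$ so small that:
\begin{itemize}
\item the marks are more than $10\rho$ from each other and from the ends of the necks;
\item every point of $\Gamma^{2\rho}$ with $x_1=(3j-2)\tau$ is within $\lambda$ of some $u_i$ with $i\ge j$.
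\end{itemize}
Let $K$ be the union of the $O_i$ and the wall balls, and let $\varepsilon=w^2$.

\emph{A trajectory.} Suppose an NF with $q_0\in F$ satisfies $r(\gamma_q)\le c\,r^*(q)+w^2$ on $F$. Choose $q\in F$ within $\rho/2$ of $q_0$ whose trajectory converges to $q_d$. Since $r^*(q)\le mw+2w^2$, we have $r(\gamma_q)<\frac12$ for small $w$. So $\gamma_q\subset\Gamma^{2\rho}$. When it first reaches $x_1=(3j-2)\tau$, it is within $\lambda$ of $u_{\kappa(j)}$ for some $\kappa(j)\ge j$. By Lemma~\ref{le:bid}, we can fix $j$ such that the elements of the set $I=\{\kappa(1),\dots,\kappa(j)\}$ have sum greater than $c'j$.

\emph{A point of the trajectory that has a safe path.} For each mark on neck $j$, consider the first point of $\gamma_q$ with the same first coordinate. Call these points $y_1,\dots,y_{N_0}$. Let $\mathcal E_l$ be the event that $y_l$ lies in a wall ball displaced by less than $\rho/10$. These events depend on disjoint sets of balls, so they are independent. As $r(\gamma_q)<\frac12$, one of them has probability less than $w^2$. Denote this event by $\mathcal E$, its point by $y$ and its mark by $y'$.

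We have $|y-y'|\le1.5\rho$, since otherwise $y\in W^{\rho/2}$ and $\mathcal G\subset\mathcal E$. On $\mathcal G$, let $o$ be the centre of a wall ball, and let $x$ be the point of $[y',y]$ nearest to $o$. If $x\neq y$, then $x=y'$ or $o-x$ is orthogonal to the segment, so
\[
|o-x|^2=|o-y'|^2-|x-y'|^2\ge(1.9^2-1.5^2)\rho^2>\rho^2 .
\]
Hence no wall ball meets $[y',y]$ on $\mathcal G\setminus\mathcal E$. The path that goes from $y$ to $y'$ and then uses colour $j$ lies in $J_j^\lambda$. By (\ref{eq:doors}), it shows that $r^*(y)\le jw+3w^2$.

On the other hand, $\gamma_y$ is a tail of $\gamma_q$, and it passes within $\lambda$ of $u_i$ for every $i\in I$. By (\ref{eq:doors}) and independence,
\[
r(\gamma_y)\ge1-\prod_{i\in I}(1-iw+w^2)\ge c'jw-O(w^2).
\]
For small $w$ this exceeds $c\,r^*(y)+w^2$, a contradiction.
\end{proof}

\subsection{A logarithmic loss in the plane}
The binary tree below is the one used in the lower bound of \cite{chen}. Trajectories need not merge as the paths of a tree do, so we use the fact that they cannot cross.

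\begin{proof}[Proof of Theorem~\ref{th:plane}(b)]
Let $d=\lfloor\log_2N\rfloor$. Take a complete binary tree of depth $d$ and call its leaves \emph{colours}. A leaf counts as lying below itself.

\emph{The graph.} Give each node $\nu$ of depth $a$ a rectangle $R_\nu=[2a+1,2a+2]\times I_\nu$. The intervals $I_\nu$ of equal depth are disjoint and ordered as in a planar drawing of the tree. Join the midpoint of the left side of $R_\nu$ by a segment to the midpoint of the right side of its parent's rectangle, or to $q_d$ if $\nu$ is the root. From the midpoint of the right side of the rectangle of leaf $i$, draw a unit segment to the right, ending at a point $b_i$.

Inside $R_\nu$, join the two midpoints by a chain of \emph{blocks} in consecutive vertical strips, one block for each ordering of the colours below $\nu$. A block consists of two points joined by one lane for each of these colours. The lanes are graphs of piecewise linear functions, meet only at their ends, avoid the horizontal sides of $R_\nu$, and are stacked in the given order. They are horizontal near the vertical midline of the strip, which we call the \emph{gate}. The point where a lane crosses the gate is a \emph{door}. This defines $\Gamma$. Let $\pi_i$ be the direct path in $\Gamma$ from $b_i$ that uses only lanes of colour $i$.

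\emph{The obstacles.} Choose $R$ so small that, for every door $o$, the disc of radius $R$ centred at $o+Re_2$ meets $\Gamma$ only at $o$. For a door $o$ of colour $i$, place a disc of radius $R$ at the random centre $o+(R+\sigma\xi)e_2+\sigma Z_i$. Here $\Phi(-\xi)=w$, and there is one independent standard Gaussian vector $Z_i$ for each colour. As in (\ref{eq:doors}), for small $\sigma$ and then small $\lambda$:
\begin{itemize}
\item with probability at least $w-w^2$, the discs of colour $i$ cover the $\lambda$-neighbourhoods of all doors of colour $i$;
\item with probability at most $w+w^2$, a disc of some colour meets $\pi_i^\lambda$;
\item the $\lambda$-neighbourhoods of the doors are disjoint.
\end{itemize}
Add wall balls with a small $\rho\le\lambda$, so that $\Gamma^{2\rho}$ avoids the horizontal sides of the rectangles and meets each gate only within $\lambda$ of its doors. Removing the interior of $R_\nu$ splits $\Gamma$ into two disjoint compact parts, attached to opposite sides of $R_\nu$. We take $\rho$ so small that the same is true of $\Gamma^{2\rho}$.

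Let $Q_i\subset\{b_i\}^{\rho/2}$ be a square centred at $b_i$. Then $r(Q_i\cup\pi_i)\le w+2w^2$, so these $2^d$ squares are $(\Delta/c)$-feasible for $\Delta=c(w+3w^2)$.

\emph{A common colour.} Suppose the squares lie in the domain of a PNF of level $\Delta$. Orbits are null sets, so we can choose one trajectory from each square, all converging to $q_d$ and pairwise disjoint away from $q_d$. For small $w$ they stay in $\Gamma^{2\rho}$.

Fix a node $\nu$. The trajectory of each leaf below $\nu$ contains an arc that crosses the interior of $R_\nu$ from the right side to the left side. Number these arcs $1,\dots,s$ by increasing height of their starting points. They are disjoint, so by the Jordan curve theorem their first intersections with any gate of $R_\nu$ occur in the same vertical order.

Say that an arc \emph{uses} a colour if it passes within $\lambda$ of a door of that colour. For a colour $i$ below $\nu$, let $g(i)$ be the number of the first arc that does not use $i$, or $s+1$ if all arcs use it. In some block, $g$ is nondecreasing from the bottom lane to the top lane. Let $i_j$ be the colour of the door near which arc $j$ first meets the gate of this block. Then
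\[
1\le g(i_1)\le\dots\le g(i_s),\qquad g(i_j)\ne j\quad\text{for all }j.
\]
By induction, $g(i_j)\ge j+1$. So all $s$ arcs use the colour $i_s$, which lies below $\nu$.

\emph{A trajectory with many colours.} Start at the root. At each node choose such a common colour, and descend to the child that does not have this colour below it. The trajectory of the final leaf uses the $d+1$ colours chosen on the way, including the one chosen at the leaf, and they are distinct. Its risk is at least
\[
1-(1-w+w^2)^{d+1}=(d+1)w-O(w^2).
\]
Since $c<d+1$, this exceeds $\Delta$ for small $w$, a contradiction.
\end{proof}

\section{Summary}
We gave an explicit analytic NF, with an explicit bound on its tuning parameter, whose trajectories all follow a prescribed grid tree. It extends the pointwise guarantee of \cite{hss} to compact sets of feasible initial positions in arbitrary static random environments.

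For $n\ge3$, a single NF bounds the risk of the whole trajectory by $\Delta$ on any compact set whose points each have a path of risk below $\Delta$. When $p$ is continuous, a possibly different NF comes within the optimal factor $4$ of the safest paths, up to an arbitrarily small additive term. In the plane, the worst-case loss for $N$ rectangles of initial positions is of order $\log N$.

The planar lower bound uses correlated discs. Whether a constant factor suffices for independent discs remains open. Moving obstacles, and localization errors that change during the motion, are not covered by the trajectory bounds.

\appendix
\section*{Appendix}
The first lemma contains the estimates for the Gaussian convolution.

\begin{lemma}\label{le:smooth}
Let $M=n+3$, $\theta=k^{-1/2}$ and $\zeta=4Mn\theta$, where $k\ge1$.
\begin{itemize}
\item[(a)] $|f_k(x)-f(x')|\le Mn(\|x-x'\|_\infty+1/k)$ for all $x,x'$.
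\item[(b)] If $t=\dist(x_i,\Z)>0$, then $|\partial_if_k(x)-\partial_if(x)|\le2Mn/(kt)$.
\item[(c)] Let $z\in\Z^n$ and $\|x-z\|_\infty\le\theta$. Put $a_i^\pm=\pm(H(z\pm e_i)-H(z))$, $g_i=a_i^+-a_i^-$ and $y=k(x-z)$. Then for all $i,j$,
\[
|\partial_if_k(x)-a_i^--g_i\Phi(y_i)|\le\zeta,\qquad
|k^{-1}\partial_j\partial_if_k(x)-\delta_{ij}\,g_i\Phi'(y_i)|\le\zeta .
\]
\end{itemize}
\end{lemma}
\begin{proof}
By (\ref{eq:slope}), $|\partial_if|\le M$. Moreover, while $x_i$ stays between two consecutive integers, $\partial_if$ does not depend on $x_i$ and is $2M$-Lipschitz in each other coordinate. Part (a) follows from $\E\|Z\|_1\le n$. Since $f$ is Lipschitz,
\[
\partial_if_k(x)=\E\,\partial_if(x+Z/k),\qquad \partial_j\partial_if_k(x)=k\,\E\bigl[Z_j\,\partial_if(x+Z/k)\bigr].
\]

For (b), we have $|\partial_if(x+u)-\partial_if(x)|\le2M\|u\|_1/t$ for almost every $u$. This follows from the Lipschitz bound when $|u_i|<t$, and from $|\partial_if|\le M$ otherwise. Put $u=Z/k$ and take expectations.

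For (c), write $\partial_if(u)=a_i^-+g_i\mathbf 1_{\{u_i>z_i\}}+R_i(u)$. Considering the cases $|u_i-z_i|<1$ and $|u_i-z_i|\ge1$ in the same way gives $|R_i(u)|\le2M\|u-z\|_1$ almost everywhere. At $u=x+Z/k$ the indicator has mean $\Phi(y_i)$, and its product with $Z_j$ has mean $\delta_{ij}\Phi'(y_i)$. Since $\E|Z_j|\le1$ and $\E|Z_jZ_l|\le1$, both $\E|R_i|$ and $\E|Z_jR_i|$ are at most $2Mn(\theta+1/k)\le\zeta$.
\end{proof}

The second lemma is the known lower bound for online bidding, in the form that we need. Its proof follows \cite[Lemma 3]{chrobak}.

\begin{lemma}\label{le:bid}
For every $c'\in(0,4)$ there is an $m$ with the following property. For every map $\kappa:\{1,\dots,m\}\to\mathbb N$ with $\kappa(j)\ge j$ for all $j$, there is a $j$ such that the elements of the set $\{\kappa(1),\dots,\kappa(j)\}$ have sum greater than $c'j$.
\end{lemma}
\begin{proof}
Suppose that every $m$ admits a counterexample. These maps satisfy $\kappa(j)\le c'j$, so a diagonal argument gives a counterexample defined on all of $\mathbb N$. Put $b_1=\kappa(1)$, $b_{l+1}=\kappa(b_l+1)>b_l$ and $s_l=b_1+\dots+b_l$. Taking $j=b_l+1$ gives
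\[
s_{l+1}\le c'(b_l+1)=c'(s_l-s_{l-1}+1).
\]
Divide by $s_l$, which tends to infinity. Then $x=\limsup s_{l+1}/s_l\ge1$ is finite and satisfies $x\le c'(1-1/x)\le c'x/4<x$, a contradiction.
\end{proof}

\end{document}
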